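# The Price of Few Gradient Steps in Policy Iteration with Lookahead and Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate policy iteration often fits its value function by $\eta$ gradient steps, started from the previous weights, on a set of states that changes between iterations. The known guarantee for this algorithm needs $\eta$ to be at least of the order of the condition number of the regression. We determine how much lookahead can replace these steps. Suppose that the Gram matrices of the sample sets stay within a factor $1\pm\rho$ of a matrix $\Sigma$. Let $d_\eta$ be the squared length of the longest path that gradient descent on $\Sigma$, observed every $\eta$ steps, traces from a unit vector. With discount factor $\alpha$, we show the following. (i) For every $\Sigma$, the extra lookahead needed is of order $d_\eta/\log(1/\alpha)$, with leading constant $\rho^2/2+O(\rho^4)$. (ii) With $d$ features, its worst case is $d\log\frac{1}{1-\rho^2}\big/\big(2\log\frac1\alpha\big)+O(\log d)$, so one gradient step per iteration is enough however ill-conditioned the features are. (iii) With less depth, varying the number of gradient steps can cause divergence even though every constant number is stable.

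**Keywords:** Markov decision processes, approximate dynamic programming, gradient descent

## 1. Introduction

Planning algorithms for large Markov decision processes commonly combine an $H$-step lookahead to choose a policy, an $m$-step rollout to evaluate it at a few states, and a regression that extends these values to all states. The regression is rarely solved. The weights of the previous iteration are moved by a few gradient steps, and the algorithm goes on to a new policy and a new set of states.

Winnicki, Lubars, Livesay and Srikant (2021) analyze this scheme for linear function approximation. With exact least squares, the iterates are stable once $\alpha^{m+H-1}\delta_{FV}<1$, where $\delta_{FV}$ is the factor by which the regression can enlarge errors in the maximum norm. For gradient descent they also require that each inner loop contract the error in every direction. The number $\eta$ of gradient steps must then be at least of the order of the condition number. Under this requirement, gradient descent needs essentially the same depth as least squares.

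Lookahead compensates for poor features and for short rollouts, so it is natural to ask whether it also compensates for missing gradient steps, and at what price. The difficulty is that an unfinished regression has memory. Errors stored in slowly converging directions survive for many iterations, and each change of the sample set can pass them on, enlarged, to faster directions.

We find that the price is set by the length of the gradient descent path. This paper makes the following contributions.

- We show that no condition on $\delta_{FV}$ alone can control the error. In Section 3.2, $\delta_{FV}=1$, and yet gradient descent amplifies evaluation errors by $2^{d-1}$.
- We prove a performance bound for every $\eta\ge1$ that involves neither the condition number nor the size of the state space. It rests on an exact inequality. Gradient steps whose Hessians lie between $(1-\rho)\Sigma$ and $(1+\rho)\Sigma$ increase $\theta^\top\Sigma\theta$ by a factor of at most $(1-\rho^2)^{-(d-1)}$, and this constant is best possible.
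- We determine the amplification for each individual $\Sigma$ and $\eta$. Its logarithm is proportional to the squared path length $d_\eta$, and the upper and lower constants agree to leading order as $\rho\to0$. This gives matching bounds on the lookahead (Section 3.4).
- We identify what fails at smaller depths. With constant $\eta$, the errors come in bursts and are small on average. With varying $\eta$, the iterates can diverge (Section 4).

### 1.1. Other Related Work

The combination of lookahead and rollout used here comes from Efroni et al. (2019). Winnicki and Srikant (2022) study a gradient version with full rollouts, a fixed sample set, restarts from zero, and a number of steps that tends to infinity.

Finitely many steps toward a frozen target are studied by Fellows et al. (2023), Asadi et al. (2023), Wu et al. (2025) and Lee (2026). Lee (2024) shows that long rollouts stabilize off-policy temporal-difference learning. These analyses use a fixed sampling distribution. Asadi et al. allow any number of steps, under a condition involving the smallest eigenvalue of the Hessian. Wille et al. (2026) allow changing behavior policies and step counts in the tabular case. To our knowledge, the depth needed with features, warm starts and changing sample sets has not been determined before.

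Gupta et al. (2021) show that the worst-case path length of gradient descent on quadratics with condition number $\kappa$ is of order $\min\{\sqrt d,\sqrt{\log\kappa}\}$. Lemma 1 is a variant of their estimates, and our use of widely separated eigenvalues follows theirs. The new point is that changing Hessians exponentiate the square of this length.

Related qualitative phenomena include bursting in adaptive systems (Anderson 1985), peaking (Sussmann and Kokotović 1991), forgetting in continual regression (Evron et al. 2022), and the failure of maximal regularity for time-dependent forms (Fackler 2017, Bechtel et al. 2024). The average-error bound in Section 4 uses a standard energy argument from online regression (Cesa-Bianchi et al. 1996, Hassibi et al. 1996).

## 2. Preliminaries

We consider a finite Markov decision process (MDP) with state space $\mathcal S$, transition probabilities $P_{ij}(a)$, rewards $r(i,a)\in[0,1]$ and discount factor $\alpha\in(0,1)$. For a policy $\mu$, let
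$$(T_\mu J)(i)=r(i,\mu(i))+\alpha\sum_jP_{ij}(\mu(i))J(j),\qquad TJ=\max_\mu T_\mu J .$$
Both operators are $\alpha$-contractions in $\|\cdot\|_\infty$. Their fixed points are the value function $J^\mu$ and the optimal value function $J^*$ (Bertsekas and Tsitsiklis 1996).

Each state has a feature vector $\phi(i)\in\mathbb R^d$. These vectors are the rows of $\Phi$, and $\Phi_{\mathcal D}$ consists of the rows indexed by $\mathcal D\subseteq\mathcal S$. We write $|x|$ for the Euclidean norm, $\|x\|_A=(x^\top Ax)^{1/2}$, and $\preceq$ for the positive semidefinite order. The symbol $C_\rho$ denotes positive constants that depend only on $\rho$.

We use one standard fact about gradient descent, obtained by summing Lemma 2.3 of Beck and Teboulle (2009). Let $c$ be a convex quadratic with Hessian at most $I/\gamma$. Then gradient steps of size $\gamma$ do not increase $c$. If $n$ such steps lead from $\theta$ to $\theta^+$, then for every $\theta'$,
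$$2\gamma n\,\big(c(\theta^+)-c(\theta')\big)\le|\theta-\theta'|^2-|\theta^+-\theta'|^2. \tag{1}$$

## 3. Approximate Policy Iteration With Few Gradient Steps

### 3.1. The Algorithm

Algorithm 1 is the gradient descent algorithm of Winnicki et al. (2021).

> **Algorithm 1.** Input: $\theta_0$, integers $m,H,\eta\ge1$, a stepsize $\gamma$, and sample sets $\mathcal D_k\subseteq\mathcal S$. For $k=0,1,\dots$:
>
> 1. Set $J_k=\Phi\theta_k$.
> 2. Choose $\mu_{k+1}$ with $\|T^HJ_k-T_{\mu_{k+1}}T^{H-1}J_k\|_\infty\le\epsilon_{LA}$.
> 3. Compute the targets $y_k=T^m_{\mu_{k+1}}T^{H-1}J_k+w_{k+1}$ on $\mathcal D_k$.
> 4. Starting from $\theta_k$, take $\eta$ gradient steps of size $\gamma$ on $\frac12\sum_{i\in\mathcal D_k}(\phi(i)^\top\theta-y_k(i))^2$. Call the result $\theta_{k+1}$.

Our upper bounds hold along every realized sequence of sample sets, so the sets may be chosen adaptively.

**Assumption 1.** Each Gram matrix $\Sigma_k=\Phi_{\mathcal D_k}^\top\Phi_{\mathcal D_k}$ is invertible, and $\|w_k\|_\infty\le\epsilon_{PE}$.

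Let $N=\sup_k|\mathcal D_k|$. The constant $\delta_{FV}$ is the largest $\ell_1$ norm of a row of the matrices $\Phi\Sigma_k^{-1}\Phi_{\mathcal D_k}^\top$. We use its Euclidean counterpart
$$\bar\delta:=\sqrt N\,\sup_{k,i}\|\phi(i)\|_{\Sigma_k^{-1}} .$$
It satisfies $\delta_{FV}\le\bar\delta\le\sqrt N\delta_{FV}$. By the Cauchy–Schwarz inequality,
$$\|\theta\|_{\Sigma_k}\le\sqrt N\,\|\Phi\theta\|_\infty\le\bar\delta\,\|\theta\|_{\Sigma_l}\qquad\text{for all }k,l,\theta. \tag{2}$$
Neither constant depends on the basis chosen for the span of the features.

**Assumption 2.** There are a positive definite *reference matrix* $\Sigma$ and a number $\rho\in(0,1)$ such that $\gamma\le1/(2\lambda_{\max}(\Sigma))$ and, for all $k$,
$$(1-\rho)\Sigma\preceq\Sigma_k\preceq(1+\rho)\Sigma. \tag{3}$$

We put $K:=(1-\rho^2)^{-1/2}$, so that $K^2$ is the Kantorovich constant of the interval $[1-\rho,1+\rho]$.

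**Remark 1.** By (2), $\bar\delta^{-2}\Sigma_0\preceq\Sigma_k\preceq\bar\delta^{2}\Sigma_0$. Thus Assumption 1 already implies (3), with $\Sigma$ a multiple of $\Sigma_0$ and $K\le2\bar\delta^2$. The parameter $\rho$ only measures how much the sample sets vary.

### 3.2. Counterexample

State aggregation is a standard safe choice of features, because least squares then averages within groups and cannot enlarge errors (Gordon 1995). We show that gradient descent loses this property, for any given $\eta$.

Take $d\ge2$ groups of 16 states each. All rewards are zero, and every state moves to an absorbing state whose feature vector is zero. The targets therefore equal the noise. Identify a function that is constant on groups with a vector $v\in\mathbb R^d$, and let
$$f_1=e_1,\qquad f_j=e_{j-1}-4e_j\quad(2\le j\le d).$$
The $j$th feature is $\zeta^{d-j}f_j$, where $\zeta>0$ is small. These features span all functions that are constant on groups, so $\delta_{FV}=1$. Let $\gamma=1/500$.

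*Stage $j$*, for $2\le j\le d$, samples all of group $j-1$ and one state from each other group. It uses zero noise and lasts for $\zeta^{-2(d-j)-1}$ gradient steps, rounded up to a multiple of $\eta$. Assumption 2 holds with $\rho=15/17$.

Write $v=\sum_ic_if_i$, fix its value at the start of the stage, and let $\zeta\to0$. The loss does not increase, so $v$ stays bounded. Each $c_i$ with $i<j$ moves by $O(\zeta^{2(d-i)})$ per step, and hence by $O(\zeta)$ in total. By (1), the final loss exceeds the minimum over $v+\operatorname{span}(f_j,\dots,f_d)$ by at most $O(\zeta)$. In the limit, the stage therefore replaces $v$ by the minimizer over this affine space.

Let $L_j(v)=\sum_{i\ge j}4^{j-i}v_i$. The affine space is obtained by fixing $v_1,\dots,v_{j-2}$ and $L_{j-1}(v)$. Its minimizer has $v_{j-1}=t/16$ and $v_i=4^{j-1-i}t$ for $i\ge j$, for some $t$. With $a=\sum_{i\ge j}16^{j-1-i}\ge1/16$, it satisfies
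$$\frac{L_j(v)}{L_{j-1}(v)}=\frac{4a}{1/16+a}\ge2 .$$

Now apply the constant noise $\epsilon_{PE}$ until $v$ is close to $\epsilon_{PE}(1,\dots,1)$, where $L_1>\epsilon_{PE}$. Then run stages $2,\dots,d$, and repeat. Since $L_d(v)=v_d$, for small $\zeta$ we obtain
$$\limsup_{k\to\infty}\|J_k-J^*\|_\infty\ge2^{d-1}\epsilon_{PE}.$$
With least squares, the error on the same instance is at most $\epsilon_{PE}$ after every iteration.

### 3.3. From Error Amplification to Policy Loss

Step 4 is linear in the initial weights and the targets. We define the analogue of $\delta_{FV}$ for gradient descent by running Step 4 on arbitrary targets:
$$\delta_{GD}:=\sup\big\{\|\Phi\theta_k\|_\infty:\ k\ge0,\ \theta_0=0,\ \|y_l\|_\infty\le1\text{ for all }l\big\}.$$
Let $\epsilon_{app}:=\min_\theta\|\Phi\theta-J^*\|_\infty$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $\alpha^{m+H-1}\delta_{GD}<1$, then the iterates $J_k$ are bounded. If $\beta:=3\alpha^H\delta_{GD}/(1-\alpha)<1$, then*
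$$\limsup_{k\to\infty}\|J^{\mu_k}-J^*\|_\infty\le\frac{\beta}{1-\beta}\,(2\epsilon_{app}+\epsilon_{PE})+\frac{\epsilon_{LA}}{(1-\beta)(1-\alpha)}. \tag{4}$$

For the converse, let $G=G(\Sigma,\gamma,\eta,\rho)$ be the supremum of $\|Ux\|_\Sigma$ over all $x$ with $\|x\|_\Sigma=1$ and all products
$$U=(I-\gamma\Sigma_{n-1})^\eta\cdots(I-\gamma\Sigma_0)^\eta,\qquad n\ge0,$$
in which the symmetric matrices $\Sigma_k$ satisfy (3).

**Proposition 2.** *Let $\Sigma$ be a positive definite $d\times d$ matrix, $\gamma\le1/(2\lambda_{\max}(\Sigma))$, $B\ge2K\sqrt{d+1}$ and $\epsilon\in(0,1)$. For all $\alpha,m,H,\eta$, there is a deterministic MDP with $d+1$ features and periodic sample sets such that:*

- *Assumptions 1 and 2 hold with reference matrix $\operatorname{diag}(\Sigma,\lambda_{\max}(\Sigma))$, and $\bar\delta\le B$;*
- *$\epsilon_{LA}=\epsilon_{PE}=0$, and every $J^\mu$ is within $\epsilon$ of the span of the features;*
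- *$\limsup_k\|J^{\mu_k}-J^*\|_\infty\ge\min\{1,\ \alpha^H\epsilon BG/(3K)\}$.*

Both propositions are proved in Appendix A. It remains to estimate $\delta_{GD}$ and $G$.

### 3.4. The Lookahead Needed by Gradient Descent

Run Step 4 with the fixed Gram matrix $\Sigma$ and zero targets, so that $\theta_k=(I-\gamma\Sigma)^{\eta k}\theta_0$. The *squared path length* is
$$d_\eta:=\max_{|\theta_0|=1}\Big(\sum_{k\ge0}|\theta_{k+1}-\theta_k|\Big)^2 .$$
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\gamma\Sigma$. Then $\hat\lambda_i=1-(1-\lambda_i)^\eta$ is the fraction of the error in direction $i$ that one iteration removes, and $d_\eta$ depends only on the set of these numbers. Let $s_\eta$ be the number of intervals $(2^{-j-1},2^{-j}]$, $j\ge0$, that contain some $\hat\lambda_i$.

**Lemma 1.** *The squared path length is subadditive under unions of sets of eigenvalues. Moreover, $1\le d_\eta\le d$ and $s_\eta/48\le d_\eta\le4s_\eta$.*

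Define $c_\rho=\rho^2(1+12\rho^2)$ for $\rho\le1/3$, and $c_\rho=48\log(5K^2)$ for $\rho>1/3$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $\eta\ge1$.*

*(a) For every reference matrix $\Sigma$,*
$$\delta_{GD}\le C_\rho\,\bar\delta\,\exp\Big(\frac{c_\rho d_\eta}{2}\Big)\qquad\text{and}\qquad G\ge\frac{1}{C_\rho\,d_\eta^{3}}\exp\Big(\frac{\rho^2d_\eta}{2}\Big).$$

*(b) We have $\delta_{GD}\le5d\,\bar\delta\,K^{d+1}$. The supremum of $G$ over all $d\times d$ reference matrices is exactly $K^{d-1}$.*

Lemma 1 and the upper bounds are proved in Appendix B, and the lower bounds in Appendix C.

Call a depth $H$ *sufficient* for a class of instances if every instance of the class with $\epsilon_{LA}=0$ satisfies
$$\limsup_{k\to\infty}\|J^{\mu_k}-J^*\|_\infty\le\epsilon_{app}+\epsilon_{PE}.$$
Let $H^*$ be the smallest sufficient depth.

**Theorem 2.** *Fix $\alpha,\rho,m,\gamma,\eta$ and $B$, and consider instances that satisfy Assumptions 1 and 2 and have $\bar\delta\le B$. The constants implied below depend only on $\alpha$ and $\rho$.*

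*(a) Prescribe any set of $n$ numbers in $(0,1/(2\gamma)]$ as the set of eigenvalues of the reference matrix, and let $B\ge2K\sqrt{n+1}$. Then*
$$\frac{\rho^2}{2}d_\eta-3\log d_\eta-O(1)\ \le\ H^*\log\frac1\alpha-\log B\ \le\ \frac{c_\rho}{2}d_\eta+O(1).$$

*(b) Prescribe only the number $d\ge2$ of features, and let $B\ge2K\sqrt d$. Then*
$$H^*\log\frac1\alpha=\underbrace{\log B}_{\text{regression}}+\underbrace{\frac d2\log\frac1{1-\rho^2}}_{\text{gradient descent}}+\,O(\log d).$$

*Proof.* If $\alpha^H\delta_{GD}\le(1-\alpha)/9$ throughout the class, then $\beta\le1/3$, and $H$ is sufficient by (4). If $\alpha^HBG>3K$, the instance of Proposition 2 has loss greater than $\epsilon\ge\epsilon_{app}$, so $H$ is not sufficient. The extra feature in that instance repeats an eigenvalue and leaves $d_\eta$ unchanged. Both parts now follow from Theorem 1. For the lower bound in (b), we apply Proposition 2 in dimension $d-1$. ∎

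We comment on what these results mean.

Since $\delta_{FV}\le B$, the term $\log B$ already covers exact least squares. The remaining term is the price of stopping the regression early. By (b), it stays bounded as the condition number tends to infinity, even for $\eta=1$. By Remark 1, a depth of order $d\log(2\bar\delta)$ is always sufficient when $\gamma$ is small. For example, if the Gram matrices lie in a band of ratio 2 (so $\rho=1/3$) and $\alpha=0.9$, the worst-case price is about $0.56$ steps of lookahead per feature.

Part (a) says which features incur this price. Roughly, $s_\eta$ counts the octaves below $1/(\gamma\eta)$ that contain an eigenvalue of $\Sigma$. A spectrum made of a few clusters costs $O(1)$, however far apart the clusters are. A geometrically decaying spectrum costs a constant for each eigenvalue below $1/(\gamma\eta)$. Extra gradient steps save lookahead to the extent that they move this cutoff past occupied octaves.

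With $\kappa=1/\lambda_1$, we have $s_\eta\le1+\log_2(1+\kappa/\eta)$. The guarantee of Winnicki et al. (2021) needs $\eta$ to be at least of order $\kappa$, and so concerns the regime $d_\eta=O(1)$.

## 4. Extension to a Varying Number of Gradient Steps

Suppose now that iteration $k$ takes $\eta_k\ge\eta$ gradient steps. This happens, for example, when the inner loop stops at a tolerance or when the weights are occasionally refitted with care. For a sequence $a_k$, let $\operatorname{rms}(a)=\limsup_n(\frac1n\sum_{k<n}a_k^2)^{1/2}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) If $\eta_k$ is constant, Proposition 1 remains true with $\delta_{GD}$ replaced by $2\bar\delta$ and with $\limsup$ replaced by $\operatorname{rms}$ in (4).*

*(b) For arbitrary $\eta_k\ge\eta$, Proposition 1 and the bounds on $\delta_{GD}$ in Theorem 1 hold unchanged.*

*(c) Let $\Sigma,\gamma,B$ be as in Proposition 2, and suppose that $\alpha^{m+H-1}BG\ge3K$. Then there is an instance with reference matrix $\Sigma$, $\bar\delta\le B$, zero rewards and no noise, in which $J_k$ is unbounded for almost every $\theta_0$. Its schedule is periodic, and $\eta_k=\eta$ except for one longer inner loop in each period.*

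The proof is in Appendix D. By (b) and (c), the estimates of Theorem 2 also describe the total depth $m+H-1$ needed for boundedness under all such schedules. In particular, when
$$2B<\alpha^{-(m+H-1)}\le BG/(3K),$$
every constant number of gradient steps is stable, and so is exact least squares. Yet occasionally solving the regression more accurately can make the iterates diverge.

## 5. Conclusion

Lookahead can replace all but one of the gradient steps in each iteration of approximate policy iteration. The extra depth is governed by the squared path length of gradient descent and by the variation of the sample sets. It is at most linear in the number of features, and we have found the exact worst-case coefficient.

Two questions remain open.

- For an individual spectrum, the constants $\rho^2$ and $c_\rho$ agree only as $\rho\to0$. We have not determined the exact rate for fixed $\rho$.
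- Our lower bounds order the sample sets adversarially. It would be useful to know how often large bursts occur when the sets come from a randomized tree search.

## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** With zero targets, the weights tend to zero geometrically, because $0\preceq I-\gamma\Sigma_k\preceq(1-(1-\rho)\lambda_1)I$. Step 4 is unchanged if we subtract a vector $\theta^*$ from the weights and $\Phi\theta^*$ from the targets. By linearity, for bounded targets and any $\theta^*$,
$$\limsup_k\|\Phi(\theta_k-\theta^*)\|_\infty\le\delta_{GD}\limsup_k\|y_k-\Phi\theta^*\|_\infty. \tag{5}$$
Taking constant targets in the span of the features shows that $\delta_{GD}\ge1$.

Linearity also gives $\|J_{k+1}\|_\infty\le C+\delta_{GD}\max_{l\le k}\|y_l\|_\infty$, with $C$ independent of $k$. Moreover,
$$\|y_l\|_\infty\le\alpha^{m+H-1}\|J_l\|_\infty+\frac1{1-\alpha}+\epsilon_{PE}. \tag{6}$$
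Together these prove boundedness when $\alpha^{m+H-1}\delta_{GD}<1$, and in particular when $\beta<1$.

Let $E_k=\|J_k-J^*\|_\infty$ and $\mu=\mu_{k+1}$. Step 2 gives $\|T_\mu J^*-J^*\|_\infty\le2\alpha^HE_k+\epsilon_{LA}$. Summing a geometric series bounds $\|T^n_\mu J^*-J^*\|_\infty$, for every $n$, by this quantity divided by $1-\alpha$. Hence
$$\|J^{\mu}-J^*\|_\infty\le\frac{2\alpha^HE_k+\epsilon_{LA}}{1-\alpha},\qquad\|y_k-J^*\|_\infty\le\frac{3\alpha^HE_k+\epsilon_{LA}}{1-\alpha}+\epsilon_{PE}. \tag{7}$$
Let $\theta^*$ attain $\epsilon_{app}$, and let $E=\limsup_kE_k$. By (5), the second bound in (7), and $\delta_{GD}\ge1$,
$$(1-\beta)E\le\delta_{GD}\Big(2\epsilon_{app}+\epsilon_{PE}+\frac{\epsilon_{LA}}{1-\alpha}\Big).$$
Substituting this in the first bound in (7) gives (4). ∎

**Proof of Proposition 2.** The number $G$ is finite by Appendix B. Choose $\Sigma_0,\dots,\Sigma_{n-1}$ and $x$ with $\|x\|_\Sigma=1$ and $\|Ux\|_\Sigma>0.95\,G$. Choose an orthogonal matrix $O$ with $O\Sigma^{1/2}x=d^{-1/2}(1,\dots,1)^\top$. Put
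$$B_0=\frac{B}{2K\sqrt{d+1}}\ge1,\qquad\Delta=\min\Big\{1,\frac{\alpha^H\epsilon BG}{3K}\Big\}.$$
The MDP has the following states. The last feature vanishes at all of them except $p$.

- An absorbing state $o$, with zero reward and zero features.
- An absorbing state $q$, with zero reward and $\phi(q)=B_0\Sigma Ux/\|Ux\|_\Sigma$.
- For each $j<n$, a set $\mathcal E_j$ of $d$ states whose features are the rows of $\Sigma_j^{1/2}$. They move to $o$ with zero reward.
- A set $\mathcal E_*$ of $d$ states whose features are the rows of $O\Sigma^{1/2}$. They move to $o$ with reward $\epsilon$.
- A state $p$ with $\phi(p)=\lambda_{\max}(\Sigma)^{1/2}e_{d+1}$ and two actions. One earns $\Delta$ and leads to $o$. The other earns zero and leads to $q$.

In each period we sample $\mathcal E_*$ for $n_*$ iterations, and then $\mathcal E_0,\dots,\mathcal E_{n-1}$ for one iteration each. The state $p$ is added to every sample set.

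By (3), $\|\phi(i)\|_{\Sigma_k^{-1}}^2\le B_0^2(1+\rho)/(1-\rho)\le4K^2B_0^2$ for all states and all sample sets. Hence $\bar\delta\le B$. Every $J^\mu$ lies in $[0,\epsilon]$ away from $p$, and the last feature can match its value at $p$.

The first $d$ weights evolve independently of the last one. The targets are $\epsilon$ on $\mathcal E_*$ and zero on each $\mathcal E_j$. The least-squares fit on $\mathcal E_*$ is $\tilde\theta=\epsilon\sqrt d\,x$. One period therefore acts by
$$\theta\mapsto U\big(\tilde\theta+W(\theta-\tilde\theta)\big),\qquad W=(I-\gamma\Sigma)^{\eta n_*}. \tag{8}$$
This map is a Euclidean contraction, and its fixed point tends to $U\tilde\theta$ as $n_*\to\infty$. Also,
$$\sqrt d\,\phi(q)^\top Ux=\sqrt d\,B_0\|Ux\|_\Sigma>\frac{0.95\,BG}{2\sqrt2\,K}>\frac{BG}{3K}. \tag{9}$$
Thus, for large $n_*$, we have $\alpha^HJ_k(q)>\Delta$ at the end of every sufficiently late period. The lookahead values of the two actions at $p$ are $\Delta$ and $\alpha^HJ_k(q)$. The algorithm therefore moves to $q$ and loses $\Delta$. ∎

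## Appendix B. Upper Bounds

Gradient descent commutes with orthogonal changes of coordinates. From now on we assume that $\Lambda:=\gamma\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and we write $\hat\Lambda=\operatorname{diag}(\hat\lambda_i)$. Throughout this appendix, iteration $k$ may take any number $\eta_k\ge\eta$ of gradient steps.

**Proof of Lemma 1.** The path from $a$ has length $\sum_{k\ge0}|\hat\Lambda(I-\hat\Lambda)^ka|$. Splitting the coordinates into two blocks and using the triangle and Cauchy–Schwarz inequalities gives subadditivity. A single eigenvalue gives the value 1, so $1\le d_\eta\le d$.

If all rates lie in $(2^{-j-1},2^{-j}]$, the length is at most $2^{-j}\sum_k(1-2^{-j-1})^k|a|=2|a|$. Hence $d_\eta\le4s_\eta$.

For the lower bound, choose one coordinate from each occupied interval and give it the value $s_\eta^{-1/2}$. During the steps $2^j-1\le k<2^{j+1}-1$, the coordinate from interval $j$ travels
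$$s_\eta^{-1/2}(1-\hat\lambda)^{2^j-1}\big(1-(1-\hat\lambda)^{2^j}\big)\ge s_\eta^{-1/2}e^{-1}(1-e^{-1/2})\ge(48s_\eta)^{-1/2}.$$
These ranges of steps are disjoint, so $d_\eta\ge s_\eta/48$. ∎

### B.1. Reduction to Moving Averages

Let $z=\Sigma^{1/2}\theta$, and let $t$ count individual gradient steps. A step in iteration $k$ reads
$$z_{t+1}=(I-\Lambda)z_t+\Lambda u_t, \tag{10}$$
where
$$u_t=(I-\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2})z_t+\Sigma^{-1/2}\Phi_{\mathcal D_k}^\top y_k .$$
Each coordinate of $z$ is thus a moving average of the same coordinate of $u$, taken at its own rate. If $\|y_k\|_\infty\le1$, then (3) gives $|u_t|\le\rho|z_t|+\sqrt{2N}$. By Young's inequality, for any $\sigma\in(\rho^2,1)$,
$$|u_t|^2\le\sigma|z_t|^2+b, \tag{11}$$
where $b=2N/(\sigma-\rho^2)$. With zero targets, (11) holds with $\sigma=\rho^2$ and $b=0$.

For Theorem 1(a), it is enough to control
$$Q(z):=\sum_i\frac{z_i^2}{1+\eta\lambda_i}.$$
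To see this, write $\theta_{k+1}=W\theta_k+(I-W)\tilde\theta$, where $W=(I-\gamma\Sigma_k)^{\eta_k}$ and $\tilde\theta$ is the least-squares fit. Then $\|(I-W)\tilde\theta\|_{\Sigma_k}\le\|\tilde\theta\|_{\Sigma_k}\le\sqrt N$. Since $(1-a)^{2\eta_k}\le1/(1+\eta a)$ on $[0,1]$ and $\Sigma_k\preceq2\Sigma$,
$$W\Sigma_kW\preceq(\Sigma_k^{-1}+\gamma\eta I)^{-1}\preceq2(\Sigma^{-1}+\gamma\eta I)^{-1}.$$
By (2), it follows that
$$\|\Phi\theta_{k+1}\|_\infty\le\bar\delta\Big(1+\sqrt{2Q(\Sigma^{1/2}\theta_k)/N}\Big). \tag{12}$$

### B.2. A Chain of Quadratic Forms

**Lemma 2.** *Let (10) and (11) hold, with $0<\lambda_i\le1/2$ and $0<\sigma<1$.*

1. *If $b=0$, then $|z_t|^2\le(1-\sigma)^{-(d-1)}|z_0|^2$.*
2. *If $z_0=0$, then $|z_t|^2\le bd(1-\sigma)^{-d}$.*
3. *If $z_0=0$, then $Q(z_t)\le(b/\sigma)\big(4/(1-\sigma)\big)^{s_\eta}$.*

*Proof.* Let $l_j=\min\{\lambda_j,1/\eta\}$, $Q_0=0$, and
$$Q_j(z)=\sum_i\min\{1,l_j/\lambda_i\}\,z_i^2\qquad(1\le j\le d).$$
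Then $Q_j(z)\le|z|^2$ and $\sum_{i:\lambda_i<l_j}z_i^2\le Q_{j-1}(z)$. Consider one step from $z$ to $z^+$. By convexity, $(z_i^+)^2\le z_i^2+\lambda_i(u_i^2-z_i^2)$. Therefore
$$Q_j(z^+)-Q_j(z)\le l_j\Big(|u|^2-\sum_{i:\lambda_i\ge l_j}z_i^2\Big)\le l_j\big(b+Q_{j-1}(z)-(1-\sigma)Q_j(z)\big).$$
Since $l_j(1-\sigma)\le1$, the suprema $\bar Q_j=\sup_tQ_j(z_t)$ satisfy
$$\bar Q_j\le\max\Big\{Q_j(z_0),\ \frac{b+\bar Q_{j-1}}{1-\sigma}\Big\}. \tag{13}$$
For $\eta=1$ we have $Q_d(z)=|z|^2$, and parts 1 and 2 follow by induction on $j$.

For part 3, inequality (13) shows that $b+\sigma\bar Q_j$ grows by a factor of at most $1/(1-\sigma)$ from index $j-1$ to index $j$. For $j\ge2$ it also grows by a factor of at most $l_j/l_{j-1}$, because $Q_j\le(l_j/l_{j-1})Q_{j-1}$.

Use the first bound at the first index of each occupied dyadic interval, and the second bound at all other indices. Since $\hat\lambda_j\le\eta l_j\le2\hat\lambda_j$, the ratios within one interval multiply to at most 4. Finally, $Q\le Q_d$. ∎

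Part 1 with $\sigma=\rho^2$ gives $G\le K^{d-1}$.

In part 2, take $1-\sigma=K^{-2}d/(d+1)$. Then $b=2NK^2(d+1)$, so $|z_t|^2\le2eNd(d+1)K^{2d+2}$. By (2) and (3), $\|\Phi\theta\|_\infty^2\le2\bar\delta^2|z|^2/N$. Hence $\delta_{GD}\le5d\bar\delta K^{d+1}$.

In part 3, take $1-\sigma=4/(5K^2)$. Together with (12) and $s_\eta\le48d_\eta$, this proves the upper bound in Theorem 1(a) for $\rho>1/3$.

### B.3. The Sharp Constant for Small $\rho$

For $\rho\le1/3$, we build the quadratic forms from the speed of the longest gradient flow path. For a finite set $\mathcal L$ of positive rates, let
$$D(\mathcal L)=\max_{|a|=1}\bigg(\int_0^\infty\Big(\sum_{\ell\in\mathcal L}a_\ell^2\ell^2e^{-2\ell t}\Big)^{1/2}dt\bigg)^2 .$$
As in Lemma 1, $D$ is subadditive and equals 1 on a single rate.

**Lemma 3.** *Let $\ell_*=\max\mathcal L$. There is a positive, increasing, log-concave function $g$ on $[0,\infty)$ such that $g'\le\ell_*g$ and*
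$$\int_0^\infty\frac{dt}{g(t)}=D(\mathcal L),\qquad\int_0^\infty\ell^2e^{-2\ell t}g(t)\,dt\le1\quad(\ell\in\mathcal L),\qquad g(t)\ge\frac{2e}{3}\,t .$$
*Moreover, $2/(3\ell_*)\le g(0)\le2/\ell_*$.*

*Proof.* For $p\ge0$, let $h_p(t)=(\sum_\ell p_\ell\ell^2e^{-2\ell t})^{1/2}$. Choose $p$ to maximize $2\int h_p-\sum_\ell p_\ell$, and put $h=h_p$ and $g=1/h$. Optimizing over the scale of $p$ shows that $\int h=D(\mathcal L)$. The function $h$ is decreasing and log-convex, and $-h'\le\ell_*h$.

The right derivative of the objective in $p_\ell$ is $\int\ell^2e^{-2\ell t}g-1$, by monotone convergence. It is therefore nonpositive. When $p_\ell>0$ the derivative is two-sided, by dominated convergence, and so it is zero.

Let $th(t)$ attain its maximum $M$ at $t_0>0$. Draw $\ell$ with probability proportional to $p_\ell\ell^2e^{-2\ell t_0}$, and let $X=\ell t_0$. At $t_0$ we have $(\log h)'=-\mathbb E\ell$ and $(\log h)''=2\operatorname{Var}\ell$. The first- and second-order conditions for a maximum of $\log t+\log h$ give $\mathbb EX=1$ and $\mathbb EX^2\le3/2$.

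By log-convexity, $h(t)\ge(M/t_0)e^{1-t/t_0}$. If $p_\ell>0$ and $X>1/2$, it follows that
$$1=\int_0^\infty\ell^2e^{-2\ell t}g(t)\,dt\le\frac{X^2}{eM(2X-1)} .$$
Thus $eM(2X-1)\le X^2$, and this also holds when $X\le1/2$. Taking expectations gives $eM\le3/2$, which is the bound $g(t)\ge2et/3$.

Finally, $g(0)\ge g(1/\ell_*)/e\ge2/(3\ell_*)$. The integral bound for $\ell_*$ gives $g(0)\le2/\ell_*$. ∎

**Choice of parameters.** For $0<\sigma<1/8$, let $\vartheta=(1+\sqrt{1-8\sigma})/2$, so that $\vartheta(1-\vartheta)=2\sigma$. The function $\vartheta^{-2}$ is convex in $\sigma$. It equals 1 at $\sigma=0$ and $9/4$ at $\sigma=1/9$, so it is less than $1+12\sigma$ on $(0,1/9]$. We can therefore fix $\sigma\in(\rho^2,1/8)$ and $\zeta\in(0,0.01]$, depending only on $\rho$, such that
$$e^{2\zeta}\sigma/\vartheta^2\le c_\rho. \tag{14}$$

Let $\ell_i=-\log(1-\lambda_i)$ and $\ell_*=\zeta/\eta$. Apply Lemma 3 to $\mathcal L=\{\ell_i:\ell_i\le\ell_*\}\cup\{\ell_*\}$. For $\ell_i\le\ell_*$ we have $\eta\ell_i\le e^\zeta\hat\lambda_i$. Bounding the speed on each interval $[\eta k,\eta(k+1)]$ by its initial value, and using subadditivity, gives
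$$D(\mathcal L)\le e^{2\zeta}d_\eta+1. \tag{15}$$

For $n\ge1$, let $\nu_n=1/(\vartheta g(\vartheta n))$. Since $g$ is increasing, $\sum_n\nu_n\le D(\mathcal L)/\vartheta^2$. For an eigenvalue $\lambda$ of $\Lambda$, write $\ell=-\log(1-\lambda)$ and define
$$Y_n(\lambda)=\lambda^2\sum_{j\ge1}\frac{e^{-2\vartheta\ell(j-1)}}{\nu_{n+j}}\qquad(n\ge0).$$

**A bound on $Y_n$.** We claim that, with $\tau=\vartheta n$,
$$Y_n\le1+4\lambda g(\tau). \tag{16}$$

Suppose first that $\ell>\ell_*$. Using $g(\tau+\vartheta j)\le e^{\vartheta\ell_*j}g(\tau)$ and $(1-\lambda)^\vartheta\le1-\vartheta\lambda$, we obtain
$$Y_n\le\frac{e^\zeta\lambda^2\vartheta\,g(\tau)}{1-(1-\lambda)^\vartheta}\le e^\zeta\lambda g(\tau).$$

Suppose next that $\ell\le\ell_*$. Let $f(t)=\ell^2e^{-2\ell t}g(t)$ and $F(\tau)=\int_\tau^\infty f\le1$. Comparing the $j$th term of $Y_n$ with the integral of $f$ over $[\tau+\vartheta j,\tau+\vartheta(j+1)]$ gives $Y_n\le e^{4\ell}e^{2\ell\tau}F(\tau)$. There are two cases.

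- If $\ell\tau\le1/2$, then $e^{2\ell\tau}F(\tau)\le1+2(e-1)\ell\tau\le1+2\ell g(\tau)$.
- If $\ell\tau>1/2$, we use that $F/f$ is nonincreasing, because $f$ is log-concave. Lemma 3 gives $f(1/(2\ell))\ge\ell/3$, so $F(\tau)\le3f(\tau)/\ell$. This says that $e^{2\ell\tau}F(\tau)\le3\ell g(\tau)$.

In both cases $Y_n\le e^{4\ell}(1+3\ell g(\tau))$. Here $\ell\le0.01$ and $g(\tau)\ge2/(3\zeta)>66$. Hence $Y_n-1\le3.2\,\ell g(\tau)\le4\lambda g(\tau)$, which proves (16).

**The one-step inequality.** By definition, $Y_{n-1}=(1-\lambda)^{2\vartheta}Y_n+\lambda^2/\nu_n$. For scalars $z$ and $u$, the Cauchy–Schwarz inequality gives
$$\frac{((1-\lambda)z+\lambda u)^2}{Y_{n-1}}\le(1-\lambda)^{2(1-\vartheta)}\frac{z^2}{Y_n}+\nu_nu^2 .$$
The exponent $2(1-\vartheta)=4\sigma/\vartheta$ lies in $[0,1]$. By (16),
$$(1-\lambda)^{2(1-\vartheta)}\le1-4\sigma\lambda/\vartheta\le1-\sigma\nu_n(Y_n-1).$$
Let $V_n(z)=\sum_iz_i^2/Y_n(\lambda_i)$. Summing over coordinates and using (11), we get
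$$V_{n-1}(z^+)\le(1+\sigma\nu_n)V_n(z)+\nu_n\big(|u|^2-\sigma|z|^2\big)\le(1+\sigma\nu_n)V_n(z)+\nu_nb .$$
Equivalently, $b+\sigma V_{n-1}(z^+)\le(1+\sigma\nu_n)(b+\sigma V_n(z))$.

Start from $z_0=0$ and apply this inequality with $n=t,t-1,\dots,1$. By (14) and (15),
$$b+\sigma V_0(z_t)\le b\exp\big(\sigma D(\mathcal L)/\vartheta^2\big)\le C_\rho N\,e^{c_\rho d_\eta}.$$
By (16) and Lemma 3, $Y_0\le1+8\eta\lambda/\zeta$, so $Q\le(8/\zeta)V_0$. Inequality (12) now gives the upper bound in Theorem 1(a) for $\rho\le1/3$. ∎

## Appendix C. Lower Bounds

### C.1. Realizing a Trajectory by Gram Matrices

In this appendix, one time step is one iteration of the algorithm. We consider
$$z_{k+1}=(I-\hat\Lambda)z_k+\hat\Lambda u_k, \tag{17}$$
restricted to the *slow* coordinates, meaning those with $\hat\lambda_i\le\zeta$.

**Lemma 4.** *Let $0<\zeta<\rho/4$ and $\rho'=\rho-4\zeta$. If (17) holds with $z_0\ne0$ and $|u_k|\le\rho'|z_k|$ for $k<n$, then $G\ge\sqrt{1-\zeta}\,|z_n|/|z_0|$.*

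*Proof.* Choose a symmetric matrix $R_k$ of norm at most $\rho'$ with $R_kz_k=u_k$. A multiple of a reflection will do. Put $A_k=\hat\Lambda^{1/2}(I-R_k)\hat\Lambda^{1/2}$ and $x_k=\hat\Lambda^{-1/2}z_k$. Then $x_{k+1}=(I-A_k)x_k$.

Define $\gamma\Sigma_k=I-(I-A_k)^{1/\eta}$ on the slow coordinates, and $\Sigma_k=\Sigma$ on the others. For $0\le a<1$, we have $a\le\eta(1-(1-a)^{1/\eta})\le a/(1-a)$. On the slow coordinates this gives
$$A_k\preceq\eta\gamma\Sigma_k\preceq\frac{A_k}{1-2\zeta},\qquad\hat\Lambda\preceq\eta\gamma\Sigma\preceq\frac{\hat\Lambda}{1-\zeta}.$$
Hence $(1-\rho')(1-\zeta)\Sigma\preceq\Sigma_k\preceq\frac{1+\rho'}{1-2\zeta}\Sigma$, which implies (3). The claim follows from $|z_k|^2\le\eta\gamma\|x_k\|_\Sigma^2\le|z_k|^2/(1-\zeta)$. ∎

### C.2. Sharpness of $K^{d-1}$

Let $\zeta$ and $\rho'$ be as in Lemma 4, and let $K'=(1-\rho'^2)^{-1/2}$. We may choose the rates $\hat\lambda_i\le\zeta$ freely, since they determine an admissible $\Sigma$.

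Start at $z_0=e_1$ and run stages $j=2,\dots,d$. At the start of stage $j$, the state has some norm $a$ and is supported on the coordinates $i<j$. During the stage, use
$$u=\rho'\big((1-\zeta)^2a^2+z_j^2\big)^{1/2}e_j ,$$
where $z_j$ is the current $j$th coordinate. This coordinate follows a contraction with fixed point $\rho'K'(1-\zeta)a$. End the stage when it exceeds $\rho'K'(1-\zeta)^2a$. The length of the stage depends only on $\hat\lambda_j$, $\zeta$ and $\rho'$.

Choose the rates in the order $\hat\lambda_d,\dots,\hat\lambda_1$. Make each so small that, during stage $j$, the coordinates $i<j$ keep at least a fraction $1-\zeta$ of their values. Then $|u|\le\rho'|z|$ at all times. Each stage multiplies the norm by at least
$$(1-\zeta)^2\sqrt{1+\rho'^2K'^2}=(1-\zeta)^2K'.$$
Applying Lemma 4 and letting $\zeta\to0$ gives $\sup_\Sigma G\ge K^{d-1}$. This completes the proof of Theorem 1(b). ∎

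### C.3. Every Spectrum

**Lemma 5.** *Let $\hat\Lambda$ be diagonal with entries in $(0,\zeta]$, where $\zeta\le1/2$, and let $D$ be its squared path length. For $0<\sigma<1$, let $\Gamma$ be the supremum of $1+\sigma|z_k|^2$ over all solutions of (17) that start at zero and satisfy $u_k\ge0$ and $|u_k|^2\le1+\sigma|z_k|^2$. Then*
$$\log\Gamma\ge(1-\zeta)\sigma D .$$

*Proof.* By Lemma 2, $\Gamma$ is finite. We turn the Lagrange multipliers of the extremal problem into a bound on the length of every path.

*Step 1: multipliers.* Fix a horizon $L$ and index time backward, so that $z_L=0$ and $z_{n-1}=(I-\hat\Lambda)z_n+\hat\Lambda u_n$. Maximize $|z_0|^2$ subject to $u_n\ge0$ and $|u_n|^2\le1+\sigma|z_n|^2$ for $1\le n\le L$.

Use the variables $v_{n,i}=u_{n,i}^2$, a device familiar from Kim and Kojima (2003). Each $z_{n,i}^2$ is a nonnegative combination of the concave functions $\sqrt{v_{j,i}v_{l,i}}$. The program is therefore convex. Its feasible set is compact, and $v=0$ is strictly feasible. Hence it has Lagrange multipliers $\omega_n\ge0$.

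By homogeneity, the optimal value is $\sum_n\omega_n$, and
$$|z_0|^2+\sigma\sum_{n\ge1}\omega_n|z_n|^2\le\sum_{n\ge1}\omega_n|u_n|^2 \tag{18}$$
for all nonnegative inputs, with equality at the maximizer. Taking absolute values extends (18) to all inputs. An input supported at a single time shows that $\omega_n>0$, so every constraint is tight at the maximizer. Differentiating (18) there gives
$$\omega_1u_1=\hat\Lambda z_0,\qquad\omega_{n+1}u_{n+1}=\omega_n\big((I-\hat\Lambda)u_n+\sigma\hat\Lambda z_n\big). \tag{19}$$
Since $|z_0|\le|z_1|+|u_1|\le(1+\sigma^{-1/2})|u_1|$, the first identity yields $\sigma\omega_1\le2\zeta$.

*Step 2: the multipliers are nonincreasing.* Suppose that $\chi=\omega_{n+1}/\omega_n>1$. Fix a coordinate with rate $\lambda$, and put $\xi=\lambda/(1-\lambda)$ and $v=\chi u_{n+1}$. By (19) and the dynamics,
$$u_n=v+\xi(v-\sigma z_n),\qquad z_{n+1}=z_n+\xi(z_n-v/\chi).$$
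Squaring and dropping the terms in $\xi^2$ gives
$$u_n^2+\sigma z_{n+1}^2\ge v^2+\sigma z_n^2+2\xi\big(v^2-\sigma(1+1/\chi)vz_n+\sigma z_n^2\big)\ge v^2+\sigma z_n^2 .$$
The last step uses $\sigma^2(1+1/\chi)^2\le4\sigma$. Summing over coordinates, we obtain
$$1=|u_n|^2-\sigma|z_n|^2\ge\chi^2|u_{n+1}|^2-\sigma|z_{n+1}|^2>1,$$
which is a contradiction.

Now let $L\to\infty$ along a diagonal subsequence. We obtain a nonincreasing sequence $(\omega_n)$ with $\sigma\omega_1\le2\zeta$ and $1+\sigma\sum_n\omega_n\le\Gamma$. It satisfies (18) for finitely supported inputs, and hence, by monotone convergence, for all nonnegative inputs. As before, every $\omega_n$ is positive.

*Step 3: bounding the path length.* Let $M_n=1+\sigma\sum_{l\le n}\omega_l$ and $\nu_n=\omega_n/M_{n-1}$. The sequence $\nu_n$ is nonincreasing. Fix a coordinate with rate $\lambda$, and put
$$f_n=\frac{\lambda^2(1-\lambda)^{2n-2}}{\nu_n},\qquad F_n=\sum_{l>n}f_l .$$
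Applying (18) to truncations of the input $\lambda(1-\lambda)^{n-1}/\omega_n$ gives $\sum_n\lambda^2(1-\lambda)^{2n-2}/\omega_n\le1$. Hence $F_0\le\Gamma<\infty$.

Next apply (18) to the input $u_n=\lambda(1-\lambda)^{n-1}/\nu_n$ in this coordinate. The resulting state is $z_n=(1-\lambda)^{-n}F_n$. Since $\nu_n$ is nonincreasing, $F_n\ge(1-\lambda)^{2n}F_0$, and so $z_n^2\ge F_0F_n$. The right side of (18) equals
$$\sum_nM_{n-1}f_n=F_0+\sigma\sum_n\omega_nF_n ,$$
which is positive and finite. The left side is at least $F_0$ times this number. Therefore $F_0\le1$ for every coordinate.

For any unit vector $a$, the Cauchy–Schwarz inequality now gives
$$\Big(\sum_{n\ge1}|\hat\Lambda(I-\hat\Lambda)^{n-1}a|\Big)^2\le\Big(\sum_n\nu_n\Big)\sum_n\frac{|\hat\Lambda(I-\hat\Lambda)^{n-1}a|^2}{\nu_n}\le\sum_n\nu_n .$$
Thus $D\le\sum_n\nu_n$. Finally, $\Gamma\ge\lim_nM_n=\prod_n(1+\sigma\nu_n)$, and $\log(1+x)\ge(1-\zeta)x$ for $0\le x\le2\zeta$. ∎

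**Proof of the lower bound in Theorem 1(a).** Choose $\zeta=2^{-j}$ with $\rho/(16d_\eta)<\zeta\le\rho/(8d_\eta)$, and let $\sigma=(\rho-4\zeta)^2\in[\rho^2/4,\rho^2]$. The coordinates that are not slow occupy at most $j$ dyadic intervals. By Lemma 1, the slow coordinates have squared path length $D\ge d_\eta-4j$.

If there are no slow coordinates, then $d_\eta\le4j$ forces $d_\eta\le C_\rho$, and the bound follows from $G\ge1$. Otherwise, Lemma 5 and $(1-\zeta)\sigma\ge\rho^2-9\zeta$ give
$$\log\Gamma\ge\rho^2d_\eta-9/8-4j\ge\rho^2d_\eta-6\log d_\eta-C_\rho. \tag{20}$$

It remains to remove the constant 1 from the constraint in Lemma 5. Return to forward time, and take an admissible trajectory with $1+\sigma|z_L|^2\ge\Gamma/2$. Let $n=\lceil1/\hat\lambda_1\rceil$. By waiting at zero first, we may assume that $L\ge n$.

Let $P(z)=\sum_iz_i^2/\hat\lambda_i$. By convexity, as in Lemma 2,
$$P(z_{k+1})\le P(z_k)+1-(1-\sigma)|z_k|^2 .$$
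Since $|z|^2\ge\hat\lambda_1P(z)$, we have $P(z_k)\le n/(1-\sigma)$ for all $k$. Summing over the last $n$ steps gives a time $k_0\in[L-n,L)$ with $|z_{k_0}|^2\le2/(1-\sigma)^2$.

For $k_0\le k\le L$, put
$$\tilde z_k=z_k+8\sigma^{-1/2}(1-\hat\lambda_1)^{k-k_0}e_1 .$$
This sequence solves (17) with the same inputs. Since $z_k\ge0$ and $(1-\hat\lambda_1)^n\ge1/8$, we have $\sigma|\tilde z_k|^2\ge1+\sigma|z_k|^2$. Hence $|u_k|\le\sqrt\sigma\,|\tilde z_k|$ and $|\tilde z_L|^2\ge\Gamma/2$, while $|\tilde z_{k_0}|\le C_\rho$. Lemma 4 gives $G\ge\sqrt\Gamma/C_\rho$, and (20) completes the proof. ∎

## Appendix D. Proof of Theorem 3

(a) Fix $\theta^*$, and let $x_k=\theta_k-\theta^*$ and $\tilde y_k=y_k-\Phi\theta^*$. If $c_k$ is the objective in Step 4, then
$$c_k(\theta_{k+1})-c_k(\theta^*)\ge\tfrac14\|x_{k+1}\|_{\Sigma_k}^2-N\|\tilde y_k\|_\infty^2 .$$
Let $a=2\bar\delta^2/(N\gamma\eta_k)$, which does not depend on $k$. By (1) and (2),
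$$a|x_{k+1}|^2+\|\Phi x_{k+1}\|_\infty^2\le a|x_k|^2+4\bar\delta^2\|\tilde y_k\|_\infty^2. \tag{21}$$

Take $\theta^*=0$, and suppose that $\chi=2\bar\delta\alpha^{m+H-1}<1$. By (6), (21) and convexity, $V_k=a|\theta_k|^2+\|J_k\|_\infty^2$ satisfies
$$V_{k+1}\le V_k-(1-\chi)\|J_k\|_\infty^2+C$$
for a constant $C$. Since $\Phi$ has full column rank, $\|J_k\|_\infty^2$ is at least a fixed multiple of $V_k$. The iterates are therefore bounded.

Summing (21) gives (5) with $\operatorname{rms}$ in place of $\limsup$ and $2\bar\delta$ in place of $\delta_{GD}$. Since $\operatorname{rms}$ is a monotone seminorm, the rest of the proof of Proposition 1 applies.

(b) Neither the proof of Proposition 1 nor Appendix B requires $\eta_k$ to be constant.

(c) In the construction for Proposition 2, delete the state $p$ and the last feature. Let the states of $\mathcal E_*$ move to $q$ with zero reward. In each period, sample $\mathcal E_*$ for a single iteration with $\eta_*$ gradient steps.

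The targets on $\mathcal E_*$ now all equal $\alpha^{m+H-1}\phi(q)^\top\theta$. One period is the linear map (8) with
$$W=(I-\gamma\Sigma)^{\eta_*},\qquad\tilde\theta=\alpha^{m+H-1}\sqrt d\,\big(\phi(q)^\top\theta\big)\,x .$$
As $\eta_*\to\infty$, this map tends to a rank-one map with eigenvalue $\alpha^{m+H-1}\sqrt d\,\phi(q)^\top Ux$. By (9), this eigenvalue exceeds 1. For large $\eta_*$, the period map therefore has spectral radius greater than 1, and the iterates are unbounded for all $\theta_0$ outside a proper subspace. ∎
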